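# The Exact Worst-Case Code Length per Pixel of JPEG-Type Coding with Large Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum AC code-length per pixel of an $N\times N$ DCT block is determined in the limit $N\to\infty$. The quantization table is sampled from a fixed Riemann integrable function bounded away from zero. The code-length must depend only on quantized magnitudes and be additive up to a bounded error, as in JPEG run-length coding. The limit is a maximum over power spectra of binary random fields, and black-and-white blocks attain it. Replacing the pixel cube by its surrounding ball asymptotically costs at most a factor $\pi/\sqrt8$ in the quantization step, and this factor is sharp. The maximum for $N=8$ is not determined.

## I. INTRODUCTION

An encoder that reserves memory before seeing its input needs to know the longest code that a pixel block can produce. Horie [1] studied this problem for JPEG Baseline coding [2]. He viewed the DCT coefficients as points of a rotated cube, enlarged the cube to a ball, and bounded the code-length there. For the finest table his limit is 1134 luminance bits, while his example block has 999. This leaves open both the true maximum and the loss caused by the ball.

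We answer both questions for large blocks, under the assumptions of Section II. The main step is to show that, apart from the power spectrum, the cube imposes asymptotically no restriction on the local statistics of DCT magnitudes. In particular, there are $\pm1$ blocks of all sizes whose DCT magnitudes tend to 1 in mean square.

Several earlier results concern bounded signals with large coefficients. Nazarov [3] obtains coefficients that dominate a given sequence, at the cost of a constant factor. This cannot give an exact rate, and it does not control runs of zeros. Legendre sequences have real transforms of constant magnitude at special lengths, a fact used for the sine transform in [4]. The spectra of binary processes obey restrictions, whose study goes back to McMillan [5]; see [6] for a recent obstruction.

The closest work in method is OpenAI's construction of ultraflat $\pm1$ polynomials [7], [8]. It uses a nearly two-valued polynomial on an auxiliary torus, quadratic phases as in [9], and a hypergraph packing into random slots. We use these three ideas as well. Those papers make a complex modulus constant. A DCT coefficient is real, so we also need control of the phase, and a worst-case code requires magnitudes that vary from one coefficient to the next. We obtain both from a construction with an auxiliary polynomial on each side of the transform.

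## II. THE CODING MODEL AND THE SPECTRA OF PIXEL BLOCKS

Put $M=2N$, $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$. Tori carry their uniform probability measure. Let $G$ be the group of the four coordinate sign changes of the plane, and call $G$-invariant objects *symmetric*. To *fold* a point is to move it by $G$ into a fundamental domain. We identify symmetric functions on $\mathbb T^2$ with functions on $[0,\frac12]^2$.

Write the shifted 8-bit pixel values as $-\frac12+hf(x)$, where $h=127.5$, $|f|\le1$ and $x\in\{\frac12,\dots,N-\frac12\}^2$. The block is *black-and-white* if $f=\pm1$. Extend $f$ to a symmetric $M$-periodic array, and define
$$\hat f(u)=\frac1M\sum_{x\bmod M}f(x)e(-u\cdot x/M).$$
The orthonormal DCT of $f$ is $F_u=C(u_1)C(u_2)\hat f(u)$ for $u\in\{0,\dots,N-1\}^2$, where $C(0)=1/\sqrt2$ and $C=1$ otherwise. The AC coefficients of the pixel block are $hF_u$, $u\ne0$.

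A *table* is a symmetric Riemann integrable function $q$ with $\inf q>0$. Fix $\vartheta\in[0,1)$. The *level* at $u$ is $\lfloor h|F_u|/q(u/M)+\vartheta\rfloor$, so $\vartheta=0$ is truncation and $\vartheta=\frac12$ is rounding. Level $j$ begins at $t(j)=\max(j-\vartheta,0)$ quantization steps.

A *code* is a nonnegative function $\operatorname{len}$ on strings of levels such that
$$|\operatorname{len}(\sigma\sigma')-\operatorname{len}(\sigma)-\operatorname{len}(\sigma')|\le C_0,\qquad \operatorname{len}(j)\le C_0(1+j).\tag{1}$$
The code-length of a block is $\operatorname{len}$ of its AC levels in zigzag order, with the final run of zeros removed, plus a bounded end-of-block term. As in [1], byte stuffing is not counted. Let $\Lambda_N(q)$ be the maximum code-length over all pixel blocks.

JPEG coding satisfies (1), because cutting a string affects one run/size symbol and at most one sixteen-zero symbol. Large blocks need sizes $s>10$. For definiteness we give these $10+2s$ bits, using the unused all-ones codeword as an escape.

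Put $\mathcal E(\sigma)=\sum_it(\sigma_i)^2$ and
$$\varphi(y)=\lim_{n\to\infty}\frac1n\max\{\operatorname{len}(\sigma):|\sigma|=n,\ \mathcal E(\sigma)\le ny\}.\tag{2}$$

**Proposition 1.** *The limit exists. The function $\varphi$ is nondecreasing, concave and continuous on $[0,\infty)$, and $\varphi(y)=O(1+\sqrt y)$. Every nonempty string satisfies*
$$\operatorname{len}(\sigma)\le|\sigma|\,\varphi(\mathcal E(\sigma)/|\sigma|)+C_0.\tag{3}$$

*Proof.* By (1) and Cauchy–Schwarz, the maximum in (2) is $O(n(1+\sqrt y))$. After subtracting $C_0$ it is superadditive in $n$. Fekete's lemma gives the limit and (3). Monotonicity is clear, and concatenation gives concavity. If $\mathcal E(\sigma)\le ny$, the levels of $\sigma$ have sum $O(ny)$. Replacing them by zeros changes the length by $O(ny)$, which gives continuity at zero. ∎

The *spectral measure* of a stationary real field $(X_x)_{x\in\mathbb Z^2}$ is defined by $\mathbb EX_0X_x=\int e(x\cdot\xi)\,d\mu(\xi)$. Let $\mathcal M$ be the set of symmetric spectral measures of stationary $\pm1$ fields, and put
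$$\mathcal D=\{\rho\ge0\text{ symmetric}:\ \rho\,d\xi\le\mu\text{ for some }\mu\in\mathcal M\}.$$
Taking mixtures, limits and independent products of fields shows that $\mathcal M$ is convex, weakly compact and closed under convolution. It contains the uniform measure.

**Proposition 2.** *There is $\rho\in\mathcal D$ with $\limsup N^{-2}\Lambda_N(q)\le\int\varphi(h^2\rho/q^2)$.*

*Proof.* Take maximizing blocks along a subsequence that attains the upper limit. A random translate of the extended block is a stationary field. Its spectral measure $\mu_N$, when folded, has mass $F_u^2/N^2$ at $u/M$. Rounding the pixels independently and without bias to $\pm1$ adds a nonnegative multiple of the uniform measure. After passing to a subsequence, $\mu_N$ therefore converges to a measure $\mu$ dominated by a member of $\mathcal M$.

Divide $[0,\frac12]^2$ into $4^j$ dyadic squares. By a diagonal selection, the averages of $F_u^2$ over these squares converge to a step function $\rho_j$ for every $j$. The $\rho_j$ form a nonnegative martingale, so they converge almost everywhere to some $\rho$. Since $\rho_j\,d\xi\to\mu$ weakly, Fatou's lemma gives $\rho\in\mathcal D$.

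The squares cut the zigzag scan into $O(2^jN)$ strings. By (3) and concavity, the upper limit is at most $\int\varphi(h^2\rho_j/q_j^2)$, where $q_j$ is the infimum of $q$ on each square. These integrands are bounded in $L^2$ and converge almost everywhere to $\varphi(h^2\rho/q^2)$. Let $j\to\infty$. ∎

We will need explicit members of $\mathcal M$. A *wave* consists of an even function $V:\mathbb T^d\to\{\pm1\}$ of mean zero and a continuous probability density $\omega$ for $\beta\in(\mathbb T^2)^d$. For $j\in\mathbb Z^d\setminus\{0\}$, let $\omega_j$ be the $G$-averaged density of $j\beta=\sum j_i\beta_i$. It is continuous and at most $\sup\omega$. With $\theta$ uniform, the field $V(\theta+\beta x)$ has the $G$-averaged spectral density
$$\rho_{V,\omega}=\sum_j\hat V(j)^2\omega_j.\tag{4}$$
This is a continuous density in $\mathcal M$. Take the *square wave* $V(\theta)=\operatorname{sgn}\cos2\pi\theta$, with $\omega$ symmetric and concentrating at zero. Then (4) gives a continuous approximate identity, denoted by $\zeta$.

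**Proposition 3.** *Every density in $\mathcal M$ is an $L^1$ limit of finite convex combinations of wave densities.*

*Proof.* Take an $n\times n$ window of a field with spectral measure $\mu\in\mathcal M$. Extend it by reflections and translate it at random. As $n\to\infty$, the covariances converge to those of the field.

Each of the finitely many periodic arrays obtained for a given $n$ defines an even step function $V$ on $\mathbb T^2$. Its spectral measure is $\sum_j\hat V(j)^2\delta_{j\beta}$, where $\beta=((\frac1{2n},0),(0,\frac1{2n}))$. Replace this $\beta$ by a nearby random point with continuous density. We obtain finite mixtures whose $G$-averaged spectral measures $\mu_n$ tend weakly to $\mu$.

Multiplying by an independent square wave turns them into mixtures of waves, with densities $\mu_n*\zeta$. These converge uniformly to $\mu*\zeta$. If $\mu$ has a density, then $\mu*\zeta$ converges to it in $L^1$ as $\zeta$ concentrates. ∎

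## III. GENERAL STRATEGY

To attain the bound of Proposition 2, we must place an optimal string for (2) repeatedly along the zigzag scan. The following theorem makes this possible.

**Theorem 1.** *Let $R\ge1$, and let $\iota:\mathbb Z^2\to\mathbb Z/R$ be $R$-periodic in each coordinate and take all values equally often. Let $p_i\ge0$, $i\in\mathbb Z/R$, be symmetric Riemann integrable functions such that $\rho=R^{-1}\sum_ip_i^2$ is a density in $\mathcal M$. Then there are black-and-white blocks, one for every $N$, and shifts $c_N(u)\in\mathbb Z/R$ such that*
$$\sum_u\Big(|F_u|-p_{\iota(u)+c_N(u)}(u/M)\Big)^2=o(N^2).$$
*The shifts differ at only $o(N^2)$ pairs of adjacent frequencies.*

The proof occupies Section IV. We first deduce the code-length formula.

**Theorem 2.** *For every table $q$ and every code satisfying (1),*
$$\Lambda(q):=\lim_{N\to\infty}\frac{\Lambda_N(q)}{N^2}=\max_{\rho\in\mathcal D}\int_{\mathbb T^2}\varphi\Big(\frac{h^2\rho(\xi)}{q(\xi)^2}\Big)\,d\xi.\tag{5}$$
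*The limit is unchanged if only black-and-white blocks are allowed.*

*Proof.* By Proposition 2, it suffices to reach the value of each $\rho_0\in\mathcal D$ with black-and-white blocks. Let $\rho_0\,d\xi\le\mu\in\mathcal M$. The density $(1-\eta)\mu*\zeta+\eta$ lies in $\mathcal M$ and dominates $(1-\eta)\rho_0*\zeta$, which approximates $\rho_0$ in $L^1$. By Fatou's lemma, we need only treat continuous positive densities $\rho$ in $\mathcal M$.

Fix $\eta>0$ and a function $0\le y\le(1-\eta)h^2\rho/q^2$ that is constant on the squares of a grid. Take $R$ large and even. On each square choose a string $\sigma$ of length $R-1$ with
$$\mathcal E(\sigma)\le(R-1)y,\qquad \operatorname{len}(\sigma)\ge(R-1)(\varphi(y)-\eta).$$
For $1\le i<R$ put $p_i=(1+\eta')t(\sigma_i)q/h$. If $\eta'>0$ is small, all magnitudes within a fixed small distance of $p_i$ have level $\sigma_i$, and $\sum_{i\ge1}p_i^2\le(1-\eta/2)R\rho$. Define $p_0$ by $\sum_ip_i^2=R\rho$. For large $R$, all magnitudes near $p_0$ have nonzero level.

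Let $\iota(u)=u_1$ on the antidiagonals scanned with increasing $u_1$, and $\iota(u)=-u_1$ on the others. Apply Theorem 1. All but $o(N^2)$ positions of the scan are covered by disjoint strings, each consisting of a nonzero level followed by the local $\sigma$. In particular, the final zero run has length $o(N^2)$. By (1), the lower limit of the code-length per pixel is at least
$$\frac{R-1}{R}\Big(\int\varphi(y)-\eta\Big)-\frac{2C_0}{R}.$$
Let $R\to\infty$, then let $y$ approach $(1-\eta)h^2\rho/q^2$, and finally let $\eta\to0$. ∎

The blocks of Theorem 1 will be sums of *packets*. A packet is a double sum of chirps, indexed by the frequencies $k$ and $l$ of two real polynomials $A$ and $B$ whose magnitudes are nearly 1. In the pixel domain, the terms with a common $k$ overlap and add up to a value of $B$. In the frequency domain, the terms with a common $l$ overlap and add up to a value of $A$.

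We use the phase $y_1y_2$ for the chirps. Its signature is zero, so the transform introduces no eighth root of unity and both sums are real. Quadratic characters then adjust the heights of the pieces. Finally, a matching theorem packs the packets into both domains at once.

## IV. DETAILED CONSTRUCTION OF THE EXTREMAL BLOCKS

Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ are absolute. All auxiliary data are fixed before $N\to\infty$, and other implied constants may depend on them.

By Proposition 3, choose a convex combination $\rho'$ of wave densities with $\|\rho'-\rho\|_1\le\varepsilon$. Divide $[0,\frac12]^2$ into square *cells* $\Delta$. Take them so small that $\rho'$ varies by at most $\varepsilon$ on each, and each $p_i$ is within squared $L^2$ distance $\varepsilon$ of a positive function constant on cells. Rescale these constants on each cell to numbers $p_{\Delta,i}>0$ with
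$$\frac1R\sum_ip_{\Delta,i}^2=\rho_\Delta:=\sup_\Delta\rho'+\varepsilon.$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$, the resulting step functions satisfy
$$\int\rho_\Delta\le1+2\varepsilon,\qquad \frac1R\sum_i\int(p_i-p_{\Delta,i})^2=O(\varepsilon).\tag{6}$$

**Proposition 4.** *For every wave $(V,\omega)$ there are $D\ge2$, a real even polynomial $B(\theta)=\sum_{l\in L}b_le(l\cdot\theta)$ on $\mathbb T^{d+D}$ with all $b_l\ne0$, an injective homomorphism $\lambda:\mathbb Z^{d+D}\to\mathbb R$, and a continuous probability density $\omega'$ on $(\mathbb T^2)^{d+D}$ with the following properties. Here the class $\bar l\in\mathbb F_2^D$ consists of the last $D$ coordinates of $l$ modulo 2.*

*(i) $1-\varepsilon\le\sum b_l^2\le1$ and $\int(|B|-1)^2\le\varepsilon$.*

*(ii) Each $l\in L$ has $\bar l\ne0$, has a coordinate $\pm1$, and is parallel to no member of $L$ except $\pm l$.*

*(iii) Within a class, $|b_l|$ is constant and $|\lambda(l)|$ varies by a factor at most $1+\varepsilon$.*

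*(iv) $\sum_lb_l^2\omega'_l\le\rho_{V,\omega}+\varepsilon$. With $\omega'$-probability at least $1-\varepsilon$, the cell into which $l\beta$ folds depends only on $\bar l$.*

*Proof.* Choose a finite set $J=-J$ in the support of $\hat V$ that carries all but $\varepsilon/3$ of its squared norm. Choose $v\in\mathbb R^d$ with rationally independent coordinates. The function
$$\tilde V(\theta,\theta')=V\Big(\theta+\frac{v}{2\pi}\sqrt{2T/D}\sum_{i=1}^D\sin2\pi\theta'_i\Big)$$
is even and $\pm1$-valued. In terms of Bessel functions, its coefficient at $(j,\nu)$ is $\hat V(j)\prod_iJ_{\nu_i}(z)$, where $z=\sqrt{2T/D}\,j\cdot v$.

The numbers $J_n(z)^2$, $n\in\mathbb Z$, form a probability distribution. It has mass $z^2/2+O(z^4)$ on $\{\pm1\}$ and mass $O(z^4)$ outside $\{0,\pm1\}$. Under the product distribution, as $D\to\infty$, the vector $\nu$ therefore lies in $\{0,\pm1\}^D$ with probability tending to 1. Its support size tends to a Poisson law of mean $T(j\cdot v)^2$.

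These means differ for different pairs $\pm j$. For large $T$, the Poisson laws give mass greater than $1-\varepsilon/3$ to disjoint sets $I_{\pm j}$ of positive integers. Take $D$ large, and let $B$ be the part of $\tilde V$ with frequencies in
$$L=\{(j,\nu):j\in J,\ \nu\in\{0,\pm1\}^D,\ |\operatorname{supp}\nu|\in I_{\pm j}\}.$$
Then $\|B-\tilde V\|_2^2\le\varepsilon$, and (i) and (ii) follow.

The class determines $\operatorname{supp}\nu$, hence $\pm j$, hence $|b_l|$. Put $\lambda(j,\nu)=j\cdot v+\nu\cdot v'$ with $v'$ small and generic. This gives (iii).

Let $\omega'$ be the product of $\omega$ and a density concentrated sufficiently near zero. Then $(j,\nu)\beta$ is uniformly close to $j\beta$, and $\omega'_{(j,\nu)}$ is uniformly close to $\omega_j$. Since $j\beta$ almost surely avoids the cell boundaries, (iv) follows. ∎

Apply Proposition 4 to each wave in $\rho'$. Apply it also to a square wave, and denote the resulting polynomial and homomorphism by $A=\sum_{k\in K}a_ke(k\cdot\theta)$ and $\kappa$.

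A *design* consists of one of the waves in $\rho'$, together with a cell $\Delta$ and a *role* $i\in\mathbb Z/R$ for each class of its set $L$. For $l$ in that class we write $p_l=p_{\Delta,i}$. There are finitely many designs.

We give each design a continuous *weight function* of $\beta$, as follows. For each wave and each assignment of cells, multiply $\omega'$ by a continuous cutoff supported where every $l\beta$ folds into its assigned cell. By (iv), we can arrange that these functions have sum at most $\omega'$ and total integral at least $1-2\varepsilon$. Multiply further by the coefficient of the wave in $\rho'$, and by the product over the classes of $p_{\Delta,i}^2/(R\rho_\Delta)$. The weight functions have total integral between $1-2\varepsilon$ and 1.

A *frequency label* $\tau$ is a design together with a pair $\pm l$. Let $\omega_\tau$ be the $G$-averaged density of $l\beta$ under the weight function. By (iv), for each role $i$ and each $\xi$ inside a cell $\Delta$,
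$$\sum_{\tau\text{ of role }i}\frac{2b_l^2\,\omega_\tau(\xi)}{p_l^2}\le\frac{\rho'(\xi)+\varepsilon}{R\rho_\Delta}\le\frac1R.\tag{7}$$

We next prepare the adjustment of heights. If $m$ is a product of distinct primes congruent to 1 modulo 4, the Jacobi symbol $\chi_m$ is even, and Gauss's formula reads
$$\sum_{z\bmod m}\chi_m(z)e(-zv/m)=\sqrt m\,\chi_m(v).\tag{8}$$

**Proposition 5.** *Let $y$ be a positive function on $\mathbb F_2^D\setminus\{0\}$, $D\ge2$. As $Y\to\infty$, there are distinct primes $r_v\equiv1\pmod4$, indexed by $v\in\mathbb F_2^D\setminus\{0\}$ and tending to infinity, such that $m(\nu)=\prod_{v\cdot\nu=1}r_v$ satisfies*
$$\sqrt{m(\nu)}=(1+o(1))Yy(\nu)\qquad(\nu\ne0).$$
*If $z$ is coprime to these primes, then $\nu\mapsto\chi_{m(\nu)}(z)$ is a character of $\mathbb F_2^D$.*

*Proof.* The zero-one matrix $(v\cdot\nu\bmod2)$ has row sums $2^{D-1}$, and distinct rows have inner product $2^{D-2}$. It is therefore invertible over $\mathbb R$. The equations $\sum_{v\cdot\nu=1}x_v=2\log(Yy(\nu))$ have a solution $x_v=2^{2-D}\log Y+O(1)$. The prime number theorem for progressions supplies distinct primes with $\log r_v=x_v+o(1)$. Finally, $\chi_{m(\nu)}(z)=\prod_v\chi_{r_v}(z)^{v\cdot\nu}$. ∎

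By (iii), we can fix one large $Y$ and obtain moduli $n_k$, and moduli $m_l$ for each design, with
$$\frac{Y|a_k|}{|\kappa(k)|\sqrt{n_k}}=1+O(\varepsilon),\qquad \frac{Y|b_l|}{|\lambda(l)|\sqrt{m_l}}=(1+O(\varepsilon))p_l.\tag{9}$$
Let $P$ be the product of all the distinct primes used. We take $Y$ so large that their reciprocals sum to at most $\varepsilon$. Put
$$s=R^2P,\qquad W=M^{2/3},\qquad E=Y^2sW^2.$$
Fix a smooth function $0\le w\le1$ supported in $(-\frac12,\frac12)^2$. We require that it be invariant under the symmetries of this square and that $\int(1-w)^2\le\varepsilon$ over the square.

Writing $\kappa=\kappa(k)$ and $\lambda=\lambda(l)$, define a chirp and a signed measure on $(\mathbb R/M\mathbb Z)^2$:
$$\psi_{kl}(y)=\frac1{|\kappa|}\,w\Big(\frac y{\kappa W}\Big)\,e\Big(\frac{s\lambda y_1y_2}{\kappa M}\Big),$$
$$\Xi_{kl}=\frac1{\sqrt{n_k}}\sum_{z_1\bmod RP}\ \sum_{z_2\bmod Rn_k}\chi_{m_l}(z_1)\chi_{n_k}(z_2)\,\delta_{\left(\frac{Mz_1}{RP},\frac{Mz_2}{Rn_k}\right)}.$$
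The points in the last sum form a group $H_k$. Let $\Gamma_l=(RP/m_l)\mathbb Z\times R\mathbb Z$, which is contained in $R\mathbb Z^2$.

A *candidate* is a design together with tuples $\gamma$ and $\beta$ of points of $\{0,\dots,M-1\}^2$, with one point for each variable of $A$ and $B$ respectively. Define
$$g(x)=Y\sum_{k\in K}\sum_{l\in L}a_kb_l\,e\big(l\beta\cdot(x-k\gamma)/M\big)\,(\Xi_{kl}*\psi_{kl})(x-k\gamma).\tag{10}$$
Pairing $l$ with $-l$ shows that $g$ is real. Pairing $(k,l)$ with $(-k,-l)$ shows that $g(-x)=g(x)$. The *packet* is the symmetric array $g(x_1,x_2)+g(x_1,-x_2)$, regarded as an $N\times N$ block.

Let $S_k$ be the sum of $H_k$ and the centered square of side $|\kappa(k)|W$. Let $S'_l$ be the intersection of $\Gamma_l$ with the centered square of side $s|\lambda(l)|W$. The *pieces* of the candidate are the pixel sets $k\gamma+S_k$ and the frequency sets $l\beta+S'_l$, taken modulo $M$, one for each pair $\pm k$ or $\pm l$. By (9), their numbers of points satisfy
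$$|S_k|=(1+O(\varepsilon))a_k^2E,\qquad p_l^2|S'_l|=(1+O(\varepsilon))b_l^2E.\tag{11}$$

**Proposition 6.** *Let $N$ be large, and suppose that in each domain the $G$-images of all pieces of a candidate are disjoint. Then its packet is within squared distance $O(\varepsilon)E$ of an array equal to $\pm1$ on the folded pixel pieces and zero elsewhere. Its DCT is within squared distance $O(\varepsilon)E$ of an array equal to $\pm p_l$ on the folded frequency pieces and zero elsewhere. Both arrays have squared norm $(1+O(\varepsilon))E/2$.*

*Proof.* We first note an equidistribution fact. Let $y$ range over a translate of a fixed rectangular lattice, inside a square of side comparable to $W$. For fixed $a\ne0$, the average of $e(ay_1y_2/M+\text{affine terms})$ is $o(1)$, uniformly in the affine terms. Indeed, the geometric sum over $y_2$ is $O(\sqrt M)$ for all but $O(\sqrt M)$ values of $y_1$, and $\sqrt M=o(W)$.

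Consider the square of $k\gamma+S_k$ indexed by $(z_1,z_2)$, and let $y$ be the displacement from its center. There
$$g=\frac{Ya_k\chi_{n_k}(z_2)}{|\kappa|\sqrt{n_k}}\,w\Big(\frac y{\kappa W}\Big)\sum_lb_l\chi_{m_l}(z_1)e(l\cdot\theta(y)),$$
where $l\cdot\theta(y)$ is $s\lambda(l)y_1y_2/(\kappa M)$ plus affine terms. Since $\lambda$ is injective, Weyl's criterion shows that $\theta(y)$ equidistributes on the auxiliary torus, uniformly over candidates.

If $z_1$ is coprime to $P$, the last sum is a translate of $B$ evaluated at $\theta(y)$, by Proposition 5. If also $\chi_{n_k}(z_2)\ne0$, then (i) and (9) show that $(|g|-1)^2$ has mean $O(\varepsilon)$ on the square. The remaining squares form a fraction at most $2\varepsilon$, and on them $g^2$ has mean at most 2. With (11), this proves the pixel assertion.

For the frequency assertion, Fourier inversion of $w$ gives the exact formula
$$\frac1M\int\psi_{kl}(y)e(-v\cdot y/M)\,dy=\frac1{s|\lambda|}\,w_T\Big(\frac v{s\lambda W}\Big)\,e\Big(-\frac{\kappa v_1v_2}{s\lambda M}\Big).$$
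Here $T=s\kappa\lambda W^2/M$ and $\hat w_T(\eta)=\hat w(\eta)e(-\eta_1\eta_2/T)$. Since $|T|\to\infty$, we have $|w_T(t)-w(t)|\le o(1)(1+|t|)^{-3}$.

Sampling at the pixel positions adds up, with signs, the Fourier coefficients whose indices are congruent modulo $M$. By the decay just stated, replacing $w_T$ by $w$ causes a total squared error $o(W^2)$.

By (8), convolution with $\Xi_{kl}$ multiplies the coefficient at $v$ by zero if $v\notin\Gamma_l$. At $v=(RPz_1/m_l,Rz_2)$ the multiplier is $s\,m_l^{-1/2}\chi_{m_l}(z_1)\chi_{n_k}(z_2)$. Up to signs and the error above, $\hat g$ is therefore supported on the sets $l\beta+S'_l$, and at $u=l\beta+v$ it equals
$$\frac{Yb_l\chi_{m_l}(z_1)}{|\lambda|\sqrt{m_l}}\,w\Big(\frac v{s\lambda W}\Big)\sum_ka_k\chi_{n_k}(z_2)\,e\Big(-\frac{u\cdot k\gamma}M-\frac{\kappa(k)v_1v_2}{s\lambda M}\Big).$$
Fix $z_1$ and $z_2$ modulo $P$, and repeat the pixel argument with $A$ and $\kappa$ in place of $B$ and $\lambda$. This proves the frequency assertion. The norms follow from (i) and (11). ∎

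For the packing we use Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [10]:

*For every $r$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that a hypergraph has edges of size at most $r$, with nonnegative weights that sum to at most 1 at each vertex and to at most $\delta$ at each pair of distinct vertices. Then it has a matching whose size is at least $1-\varepsilon$ times the total weight.*

The random slots in the next proof adapt the argument of [7, Section 3].

**Proposition 7.** *For large $N$ there are shifts $c(u)\in\mathbb Z/R$, differing at $o(N^2)$ adjacent pairs, and at least $(1-O(\varepsilon))2N^2/E$ candidates with the following properties. In each domain, the $G$-images of all their pieces are disjoint. On a folded frequency piece with cell $\Delta$ and role $i$, we have $u/M\in\Delta$ and $\iota(u)+c(u)=i$.*

*Proof.* *Patches.* Let $H=\frac M{RP}\mathbb Z^2$ modulo $M$. This group contains every $H_k$. In the pixel domain we fold into the fundamental domain $[0,\frac M{2RP}]^2+H$. Cut $[0,\frac M{2RP}]^2$ into squares $\Pi$ of side $\Omega W$, where $\Omega$ is a large constant, and call the sets $\Pi+H$ *patches*. In the frequency domain, cut each $M\Delta$ into square patches of side $\Omega W$. The leftover area is $o(M^2)$.

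*Weights.* Put $\Theta=(1-C_1\varepsilon)M^2/(2E)$, where $C_1$ is a large absolute constant. The weight of a candidate is $\Theta$ times the weight function of its design at $\beta/M$, divided by the number of pairs $(\gamma,\beta)$. By (ii) and Riemann summation, the total weight of the pieces with a given folded center $u$ is at most
$$4\Theta M^{-2}(1+o(1))\quad\text{or}\quad4\Theta M^{-2}(\omega_\tau(u/M)+o(1)),\tag{12}$$
for a given pixel label $\pm k$ or frequency label $\tau$, respectively.

Two nonparallel integer forms map onto a subgroup of bounded index in $(\mathbb Z/M)^4$. Moreover, $\gamma$ and $\beta$ vary independently. The weight of the candidates having two pieces centered in two prescribed patches is therefore at most
$$\delta_N=O(\Theta W^4/M^4)=o(1).$$

Discard a candidate if two of its pieces lie in one patch. Discard it also if some center lies outside the patches, or within twice the largest side of a piece square from a patch boundary. For large $\Omega$, the remaining weight is at least $(1-O(\varepsilon))\Theta$.

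*Slots.* The patches make the following choices independently of each other. Any unused probability means that no slots are created.

A pixel patch selects the label $\pm k$ with probability $\alpha_k=2a_k^2$. It lays down a uniformly translated square grid of mesh $(1+\varepsilon)|\kappa(k)|W$. Its *slots* are the sums of a grid square inside $\Pi$ and a coset of $H_k$ in $H$.

A frequency patch, with center $M\xi$, first selects $c\in\mathbb Z/R$ uniformly. For each role $i$ it then selects a label $\tau$ of that role with probability
$$\alpha_\tau=(1-\varepsilon)\frac{2Rb_l^2\,\omega_\tau(\xi)}{p_l^2}+\frac{\varepsilon}{\text{number of labels}}.$$
This is possible by (7). It lays down a uniformly translated grid of mesh $(1+\varepsilon)s|\lambda(l)|W$. The slots are the intersections of a grid square inside the patch with a coset of $\Gamma_l$ on which $\iota+c=i$.

All slots in a domain are disjoint. A piece *fits* a slot if their labels and cosets agree and the square of the piece lies inside that of the slot. A piece of a remaining candidate fits some slot with probability $\alpha\varepsilon^2/(1+\varepsilon)^2$, divided by $R$ in the frequency domain. Here $\alpha$ is the selection probability of its label. These probabilities are bounded below independently of $N$.

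The number of centers that fit a given slot is $(1+o(1))\varepsilon^2$ times the size of the piece. Hence (11) and (12) give, for every possible slot,
$$\sum_{\text{pieces fitting the slot}}\frac{\text{weight}}{\Pr(\text{the piece fits})}\le(1-C_1\varepsilon)(1+O(\varepsilon))+o(1)\le1.\tag{13}$$

*Matching.* Multiply the weight of each candidate by $\prod\mathbf 1(\text{fits})/\Pr(\text{fits})$, taken over its pieces. The pieces lie in different patches, so the expected weight is unchanged.

Let $X$ be the new total weight at a slot, and condition on the choices of its patch. By (13), the conditional mean $x$ is at most 1. Candidates that share no other patch contribute independently, so the conditional variance is $O(\delta_Nx)$. Consequently, under the same conditioning,
$$\mathbb E\big[X\mathbf 1(X>1+\varepsilon)\big]\le(1+\varepsilon)\varepsilon^{-2}\operatorname{Var}X=O(\delta_Nx).$$
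The expected sum of $x$ over all slots is $O(\Theta)$. Deleting the candidates at slots with $X>1+\varepsilon$ thus loses expected weight $o(\Theta)$.

Fix an outcome that retains weight $(1-O(\varepsilon))\Theta$, and divide the weights by $1+\varepsilon$. With slots as vertices and candidates as edges, the vertex sums are at most 1 and the pair sums are $O(\delta_N)$. Kahn's theorem gives the required candidates. Let $c(u)$ be the choice of the patch containing $u$, and zero outside the patches. ∎

*Proof of Theorem 1.* Put $T_u=p_{\Delta,\iota(u)+c(u)}$ for $u/M\in\Delta$. By (6), $\sum_uT_u^2\le(1+O(\varepsilon))N^2$.

Add the packets of Proposition 7 with independent random signs. The squared errors of Proposition 6 then add in expectation. By disjointness there are at most $3N^2/E$ packets, so some choice of signs gives total squared error $O(\varepsilon)N^2$ in both domains.

In the pixel domain, the approximating array equals $\pm1$ at all but $O(\varepsilon)N^2$ positions. Fill these with $+1$ to obtain a black-and-white block. In the frequency domain, the approximating array has entries $0$ or $\pm T_u$ and squared norm at least $(1-O(\varepsilon))N^2$. The positions it omits thus contribute only $O(\varepsilon)N^2$ to $\sum T_u^2$. Since the DCT is orthogonal, the black-and-white block satisfies
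$$\sum_u(|F_u|-T_u)^2=O(\varepsilon)N^2.$$
By (6) and Riemann integrability, replacing $T_u$ by $p_{\iota(u)+c(u)}(u/M)$ adds at most $R\cdot O(\varepsilon)N^2$. All of this holds for every sufficiently large $N$. Letting $\varepsilon\to0$ slowly with $N$ completes the proof. ∎

## V. CALCULATION AND RESULTS

We now compare the cube with the ball $\sum_uF_u^2\le N^2$. This is the relaxation of [1], with $h$ in place of 128. On the ball, the maximum code-length per pixel tends to
$$\Lambda^\circ(q)=\max\Big\{\int\varphi(h^2\rho/q^2):\ \rho\ge0\text{ symmetric},\ \int\rho\le1\Big\}.\tag{14}$$
To see this, repeat the proofs of Proposition 2 and Theorem 2 with all symmetric probability measures in place of $\mathcal M$. Instead of using Theorem 1, simply set $F_u=(1-o(1))p_{\iota(u)}(u/M)$.

By Theorem 2, the ball is asymptotically exact if and only if (14) has a maximizer in $\mathcal D$. The next theorem makes this quantitative.

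**Theorem 3.** *Let the code satisfy (1).*

*(a) Every table satisfies $\Lambda^\circ(\pi q/\sqrt8)\le\Lambda(q)\le\Lambda^\circ(q)$.*

*(b) If $\varphi$ is not constant and $0<c<\pi/\sqrt8$, some two-valued table satisfies $\Lambda(q)<\Lambda^\circ(cq)$.*

*(c) If (14) has a maximizer with $\int\rho=1$ and $\sup\rho\le\frac8{\pi^2-8}\inf\rho$, then $\Lambda(q)=\Lambda^\circ(q)$. In particular, $\Lambda(q)=\varphi(h^2/q^2)$ for constant $q$.*

*Proof.* Put $a=8/\pi^2$. A square wave whose frequency has a symmetric density $\omega$ has spectral density $a\omega+(1-a)S\omega$. Here $S$ is an average of the push-forwards under $\xi\mapsto j\xi$, $j=3,5,\dots$. It preserves positivity, constants and integrals. Taking $\omega=\rho$ shows that $a\rho\in\mathcal D$ for every symmetric probability density $\rho$. This proves (a).

For (c), note that $a/(1-a)=8/(\pi^2-8)$. The map $\omega\mapsto(\rho-(1-a)S\omega)/a$ therefore preserves the set of symmetric functions with $0\le\omega\le(\sup\rho)/a$. It is a contraction in $L^\infty$. Its fixed point is a probability density whose square wave has spectral density $\rho$, so $\rho\in\mathcal D$. For constant $q$, Jensen's inequality shows that $\rho=1$ is a maximizer.

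For (b), fix an irrational $\alpha$, and let $m$ be the mass that some $\mu\in\mathcal M$ gives to $\{(\pm\alpha,0)\}$. Let $Z$ be the spectral projection of $X_0$ at $(\alpha,0)$. Its law is invariant under multiplication by $e(\alpha)$, and hence under all rotations. Thus
$$m=2\mathbb E|Z|^2=\mathbb E[X_0\cdot2\operatorname{Re}Z]\le\frac4\pi\mathbb E|Z|\le\frac4\pi\sqrt{m/2},$$
so $m\le a$.

Choose $a'$ with $a<a'<c^{-2}$. By weak compactness, there is a union $U$ of two small closed squares centered at $(\pm\alpha,0)$ with $\mu(U)\le a'$ for all $\mu\in\mathcal M$. Let $q=q_0$ on $U$ and $q=q_1$ elsewhere, and put $y=h^2/(q_0^2|U|)$. As $q_1\to\infty$, Jensen's inequality gives
$$\Lambda(q)\le|U|\varphi(a'y)+(1-|U|)\varphi(0)+o(1),$$
whereas
$$\Lambda^\circ(cq)\ge|U|\varphi(y/c^2)+(1-|U|)\varphi(0).$$
The function $\varphi$ is strictly increasing near zero. Taking first $q_0$ and then $q_1$ large proves (b). ∎

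We evaluate three cases, using truncation and the typical Huffman tables of [2], whose symbol lengths are listed in [1, Tables I and II]. A symbol with run $r$, size $s$ and length $b$ gives the point $(4^{s-1}/(r+1),\,b/(r+1))$. The sixteen-zero symbol gives $(0,b/16)$. The function $\varphi$ is the least nondecreasing concave majorant of these points.

For $4096\le y\le16384$, this majorant is $14+y/4096$ for luminance and $13+y/4096$ for chrominance. Theorem 3(c) then settles the case $q=1$.

Next let $q$ take the values of the chrominance table K.2 on the 64 equal subsquares of $[0,\frac12]^2$. The chrominance function $\varphi$ is linear between the successive points
$$(\tfrac12,\tfrac52),\ (2,4),\ (4,5),\ (16,7),\ (64,9),\ (256,10).$$
Choose $y=h^2\rho/q^2$ as follows:

- $y=64$ where $q=17$ or $18$;
- $y=16$ where $q=21$, $24$ or $26$;
- $y=4$ where $q=47$, $56$ or $66$;
- $y=868248/499851\approx1.737$ on the 51 squares where $q=99$.

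Then $\int\rho=1$, and each value maximizes $\varphi(y)-q^2y/99^2$. Hence $\rho$ solves (14). Since $7056\le h^2\rho\le20736$ and $8/(\pi^2-8)>4$, Theorem 3(c) applies.

Table I: Limiting worst-case rates in bits per pixel

| Code and table | $\Lambda(q)$ |
|---|---|
| Luminance, $q=1$ | $14+h^2/4096\approx17.969$ |
| Chrominance, $q=1$ | $13+h^2/4096\approx16.969$ |
| Chrominance, enlarged K.2 | $(189+868248/9801)/64\approx4.337$ |

## VI. DISCUSSION

For large blocks, the ball introduced in [1] is exact for constant tables and fails to be exact for some others. Its loss never exceeds the effect of enlarging the quantization steps by about 11.1%.

Horie also noted that the maximum on the ball cannot decrease when the table is replaced by his finer power-of-two table, and he left this open for the cube. Formula (5) settles the limiting form of the question: $q'\le q$ implies $\Lambda(q')\ge\Lambda(q)$.

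The results are asymptotic. The construction needs very large blocks and gives no useful rate of convergence, so it does not improve the numerical limits for $8\times8$ blocks. It also does not cover byte stuffing, codes whose lengths depend on signs, or tables that oscillate on the scale of single coefficients.
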